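# Sharp Limits on Actor Error in Actor-Accelerated Policy Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-accelerated policy dual averaging (AA-PDA) lets a learned actor solve the statewise subproblems of policy dual averaging approximately. We determine how much actor error it tolerates in the worst case, for the Euclidean prox-function, bounded action sets, and convex Lipschitz advantage functions.

For every discount factor $\gamma\ge3/4$, we give a six-state problem on which AA-PDA never lowers its initial expected cost. The critics are exact, and the actor exactly minimizes its loss, under a fixed state distribution, over a class containing an optimal policy. Under the standard convex schedule, its normalized error at iteration $k$ is $O(k^{-1/2})$ at every state, whereas error $o(k^{-1/2})$ makes the weighted average gap vanish. We also find the worst-case finite-time rate under both standard schedules, up to absolute constants.

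Finally, let the normalized error be at most a small constant $\eta$. With exact critics and the standard convex schedule, the limiting gap is $O(\eta)$ when $\gamma<1/2$, but can be a constant independent of $\eta$ when $\gamma>1/2$. For $\gamma>1/2$ and unbiased stochastic critics, the best error floor among schedules with convergent averaging and regularization ratios has order $\eta^{1/3}$, or $\eta^{1/2}$ under strong convexity.

## 1 Introduction

Policy dual averaging (PDA) chooses each action by minimizing a weighted sum of past advantage functions plus a regularizer (Ju and Lan, 2022). With continuous actions, this means solving an optimization problem at every decision. Gao, Ju, Lan and Tong (2026) avoid that cost by training an actor to approximate the minimizer. Their Theorem 1 bounds the optimality gap of the resulting method, AA-PDA, when the critics are convex in the action. They conjecture that the bound for the merely convex case is nearly tight, and note that lower bounds are missing.

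The scale of the actor error matters here. Their analysis assumes a bounded error on a cumulative objective whose total weight grows like $k^2$. The implemented actor is trained on this objective divided by its total weight, so the assumption asks for normalized error $O(k^{-2})$. Their diagnostics show a normalized gap that reaches a plateau.

One might hope that this requirement comes only from the proof. Policy iteration with exact evaluation and greedy-step error $\eta$ has limiting gap at most $\eta/(1-\gamma)^2$ (Bertsekas and Tsitsiklis, 1996, Proposition 6.2). We show that AA-PDA has no comparable guarantee under its standard schedules when $\gamma>1/2$. Several poor policies can have action-value functions whose *average* is constant in the action. An actor that rotates among them solves every subproblem almost perfectly, and the rotation keeps the average flat.

Under the assumptions of Section 3, we make three contributions. **1) A Six-State Example:** for $\gamma\ge3/4$, exact minimization of the actor loss produces this rotation, at precisely the error order where convergence can first fail; **2) Matching Finite-Time Bounds:** the term $2\epsilon/k$ in the bounds of Gao et al. can be deleted, and what remains is tight up to absolute constants whenever it is below the trivial bound; **3) Persistent Error:** with exact critics, tolerance to a constant error changes abruptly at $\gamma=1/2$. Above this value, with unbiased stochastic critics, the best floor over regular schedules has order $\eta^{1/3}$ in the convex case and $\eta^{1/2}$ in the strongly convex case.

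## 2 Related Work

**Policy Optimization with Approximate Actors.** Vieillard et al. (2020) analyze dual-averaging value iteration with an exact greedy step, and list that exactness as a limitation. Xiong, Fazel and Xiao (2024) give upper bounds with actor error for policy mirror descent. Peng, Gordon and Brantley (2026) remove the separate actor from dual averaging and bound the error of a fitted score. Li, Zhang and Jiang (2026) prove a lower bound for an offline parametric mirror descent method with an incompatible actor and critic. In our six-state example, the actor's normalized error against the best action in the *entire* action set vanishes at every state.

**Inexact Online Learning.** Saha, Jain and Tewari (2012) and Schlisselberg et al. (2025, Appendix H) bound the regret of approximate dual averaging and follow-the-regularized-leader. Our upper bound is this standard argument combined with the performance difference lemma. Lower bounds with exact critics need a different idea, because the losses must be the advantage functions of the algorithm's own policies in one fixed problem. One of our auxiliary examples adapts the overfitting construction of Shalev-Shwartz et al. (2009).

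**Policy Iteration with Averaged Critics.** With exact greedy steps, policy iteration on synchronously averaged values converges (Tsitsiklis, 2002; see also Nanda and Chen, 2026). The closest precursor of our mechanism is a remark of Oliviers and Vinnicombe (2026) that convexifying the mean-field dynamics of Monte Carlo policy iteration introduces spurious suboptimal equilibria. We construct such equilibria, show that small actor errors can reach and sustain them despite regularization, and determine their worst-case size. Our positive result for $\gamma<1/2$ is a contraction argument in the style of Singh and Yee (1994). The same discount condition appears in the Monte Carlo convergence theorem of Delattre and Fournier (2025).

## 3 Preliminaries

Consider a Markov decision process (MDP) with state space $\mathbb S$, compact convex action set $\mathcal A\subset\mathbb R^d$, bounded cost $c$, discount $\gamma\in[0,1)$, and initial distribution $\rho$. Policies are maps $\pi:\mathbb S\to\mathcal A$. Write $V^\pi$ and $Q^\pi$ for the discounted costs, $\psi^\pi=Q^\pi-V^\pi$ for the advantage, and $f_\rho(\pi)=\mathbb E_{s\sim\rho}V^\pi(s)$. We assume the usual measurability conditions and an optimal policy $\pi^*$. All our lower bounds use finitely many states.

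The performance difference lemma (Kakade and Langford, 2002; Ju and Lan, 2022) states that

$$
(1-\gamma)[V^{\pi'}(s)-V^\pi(s)]=\mathbb E_{s'\sim\kappa_s^{\pi'}}\,\psi^\pi(s',\pi'(s')), \tag{1}
$$

where $\kappa_s^{\pi'}$ is the discounted visitation distribution of $\pi'$ from $s$.

### 3.1 Actor-Accelerated Policy Dual Averaging

A *schedule* consists of deterministic weights $\beta_t>0$ and nondecreasing coefficients $\lambda_t>0$. AA-PDA starts from $\hat\pi_0=\pi_0$. At iteration $t$ it obtains a critic $\tilde\psi_t$ for $\hat\pi_t$ and forms

$$
\tilde\Psi_t(s,a)=\sum_{u=0}^t\beta_u\tilde\psi_u(s,a)+\frac{\lambda_t}{2}\|a-\pi_0(s)\|^2 .
$$

The norm is Euclidean. The exact minimizer is denoted by $\pi_{t+1}(s)$, and the actor's output by $\hat\pi_{t+1}(s)$.

**Assumption 1 (Regularity).** Fix $M,R>0$, $0\le\mu\le M/R$, and $\varsigma\ge0$.

1. Every $\psi^\pi(s,\cdot)$ and every $\tilde\psi_t(s,\cdot)$ is $M$-Lipschitz and $\mu$-strongly convex (convex if $\mu=0$).
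2. $\|a-\pi_0(s)\|\le R$ for all $s$ and $a$.
3. The bias $\delta_t=\mathbb E[\tilde\psi_t\mid\text{past}]-\psi^{\hat\pi_t}$ satisfies $\mathbb E[\,|\delta_t(s,\hat\pi_t(s))|+|\delta_t(s,\pi^*(s))|\,]\le\varsigma$ for all $s,t$. The past includes $\hat\pi_t$.

**Assumption 2 (Actor Error).** For a deterministic sequence $\epsilon_t$,

$$
\tilde\Psi_t(s,\hat\pi_{t+1}(s))\le\tilde\Psi_t(s,\pi_{t+1}(s))+\epsilon_t\qquad\text{for all }s,t.
$$

**Discussion on Assumptions.** With constant $\epsilon_t$, these are the assumptions of Gao et al. in their convex case, specialized to bounded action sets and to the prox-function they implement. Our $\mu$ is their $\tilde\mu_d$. Critics are *exact* if $\tilde\psi_t=\psi^{\hat\pi_t}$ and *unbiased* if $\delta_t=0$.

Put

$$
B_t=\sum_{u\le t}\beta_u,\qquad b_t=\max_{u\le t}\beta_u,\qquad \mu_t=\mu B_t+\lambda_t,\qquad \tau_t=\lambda_t/B_t .
$$

The *normalized error* is $\epsilon_t/B_t$. An actor is *$\eta$-accurate* if Assumption 2 holds with $\epsilon_t=\eta B_t$. The two standard schedules of Gao et al. have $\beta_t=t+1$ and

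$$
\text{(C)}\quad \mu=0,\ \ \lambda_t=\lambda(t+1)^{3/2};\qquad\qquad \text{(S)}\quad \mu>0,\ \ \lambda_t=\mu .
$$

We measure performance by

$$
g_t=\mathbb E[f_\rho(\hat\pi_t)-f_\rho(\pi^*)],\qquad G_k=\frac1{B_{k-1}}\sum_{t<k}\beta_tg_t .
$$

By (1), the trivial bound $g_t\le2MR/(1-\gamma)$ always holds.

For $\gamma>1/2$, let $\gamma_0=\min\{\gamma,3/4\}$, and let $n$ be the least positive integer with $2\gamma_0(1-1/n)>1$. Thus $n\ge4$, and $n=4$ for every $\gamma\ge3/4$.

## 4 A Six-State Example

Our first example requires no adversarial choices by the actor.

**Theorem 1.** For every $\gamma\ge3/4$ there are a six-state MDP with costs $\pm1$, a full-support distribution $\rho$, and a class $\Pi$ of four policies containing $\pi_0$ and an optimal policy, with the following properties. Assumption 1 holds with exact critics, $M=6$, $R=\sqrt2$ and $\mu=0$. For every schedule, every sequence of updates

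$$
\hat\pi_{t+1}\in\arg\min_{\pi\in\Pi}\ \mathbb E_{s\sim\rho}\,\tilde\Psi_t(s,\pi(s))
$$

satisfies Assumption 2 with $\epsilon_t=25\lambda_t+12b_t$, and yet

$$
g_t=\frac{5}{6(1-\gamma)}\qquad\text{for all }t\ge0 .
$$

Conversely, under Assumptions 1 and 2 with $\varsigma=0$ and schedule (C), $\epsilon_t=o(t^{3/2})$ implies $G_k\to0$.

The proof is in Appendix A.2. Under (C), the example has $\epsilon_t=O(t^{3/2})$. The bounded-error assumption can therefore be relaxed to $o(t^{3/2})$, but not to $O(t^{3/2})$. In particular, a normalized error that tends to zero uniformly over states does not certify any progress.

## 5 Convergence and Error Analysis

### 5.1 Finite-Time Rates

**Theorem 2.** Let $\gamma\in[0,1)$, $k\ge2$, and $\epsilon_t=\epsilon(t+1)^p$ with $\epsilon\ge0$ and $0\le p\le2$. The supremum of $G_k$ over all MDPs, critics and actors satisfying Assumptions 1 and 2, in all finite action dimensions, is within absolute constant factors of $\min\{MR,U_k\}/(1-\gamma)$, where

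$$
U_k=\begin{cases}
\varsigma+\dfrac{\lambda R^2}{\sqrt k}+\dfrac{M^2}{\lambda\sqrt k}+M\sqrt{\dfrac\epsilon\lambda}\;k^{p/2-3/4}&\text{under (C)},\\[3mm]
\varsigma+\dfrac{M^2}{\mu k}+M\sqrt{\dfrac\epsilon\mu}\;k^{p/2-1}&\text{under (S)}.
\end{cases}
$$

Moreover, let $\Lambda=\lambda k^{3/2}$ under (C) and $\Lambda=\mu k^2$ under (S). If $\gamma>1/2$, $p=0$ and $\epsilon\ge M^2k^2/\Lambda$, then some instance with exact critics and $\mathcal A\subset\mathbb R^{2n}$ has

$$
G_k\ge\frac{M\min\{R,\sqrt{\epsilon/\Lambda}\}}{144n^2(1-\gamma)} .
$$

Appendix A.3 gives the proof. For $p=0$, $U_k$ is, up to constants, the bound of Gao et al. without its term $2\epsilon/k$, with the initial divergence bounded by $R^2/2$. With that correction, their tightness conjecture holds for the iteration complexity of AA-PDA. The condition $\epsilon\ge M^2k^2/\Lambda$ says that the actor term is at least the $M^2$ term. In that regime, and for $\gamma>1/2$, the actor term requires neither noise nor high dimension.

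Under (C) with $\varsigma=0$ and fixed $\epsilon>0$, the rate $k^{-1/2}$ survives exactly when $p\le1/2$, and the worst-case gap vanishes exactly when $p<3/2$. The original bound contains a term of order $k^{p-1}$, so it gives no convergence for $p\ge1$.

### 5.2 Persistent Error with Exact Critics

We now fix $\eta>0$ and let the number of iterations grow. We read $\sqrt{\eta/0}$ as $\infty$.

**Theorem 3.** Suppose Assumption 1 holds, the critics are exact, and the actor is $\eta$-accurate. Let the schedule satisfy $\beta_t/B_t\to0$ and $\tau_t\to0$, as (C) and (S) do.

(a) If $\gamma<1/2$, then

$$
\limsup_{t\to\infty}\|V^{\hat\pi_t}-V^{\pi^*}\|_\infty\le\frac{\eta}{1-2\gamma}.
$$

(b) If $\gamma>1/2$, there are a finite-state MDP with $\mathcal A\subset\mathbb R^{2n}$ and an actor satisfying these hypotheses for which

$$
g_t\ge\frac{M\min\{R,\sqrt{\eta/\mu}\}}{96n^2(1-\gamma)}\qquad\text{for all sufficiently large }t .
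$$

Every instance satisfies $\limsup_kG_k\le2M\min\{R,\sqrt{\eta/\mu}\}/(1-\gamma)$.

See Appendix A.4 for the proof. When $\mu=0$, the lower bound does not depend on $\eta$. An arbitrarily small persistent error can then keep every late iterate at a constant fraction of the largest possible gap.

The MDP is a ladder. The actor starts from value differences of size about $\eta$ at the bottom. Each level multiplies these differences by $2\gamma_0(1-1/n)>1$ while keeping their time average near zero. For fixed $\gamma,M,R,\mu,\lambda$ and a standard schedule, the ladder has $O(\log(1/\eta))$ states as $\eta\to0$, and the lower bound takes effect after polynomially many iterations in $1/\eta$.

### 5.3 Persistent Error under Other Schedules

Stronger regularization or faster forgetting limits the amplification. The first adds bias, and the second exposes the method to critic noise. The next theorem identifies the best compromise.

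Call a schedule *regular* if $B_t\to\infty$, the ratio $\beta_t/B_t$ has a limit $\alpha\in[0,1]$, and $\tau_t$ has a limit $\tau\in[0,\infty]$. This includes polynomially and geometrically growing choices of $\beta_t$ and $\lambda_t$.

**Theorem 4.** Let $\gamma>1/2$ and $0<\eta\le MR$, and put

$$
\Delta=\min\Big\{(M^2R^2\eta)^{1/3},\ M\sqrt{\eta/\mu}\Big\}.
$$

Consider instances satisfying Assumption 1 with unbiased critics and an $\eta$-accurate actor.

(a) For every regular schedule, some finite-state instance of action dimension at most $2n$ has

$$
\liminf_{t\to\infty}g_t\ge\frac{\Delta}{432n^2(1-\gamma)} .
$$

(b) Some regular schedule, depending only on $M,R,\mu,\eta$, has $\limsup_kG_k\le2\Delta/(1-\gamma)$ on every instance.

The proof is in Appendix A.5. For $\gamma\ge3/4$, the bounds match in all parameters up to an absolute constant. When $\mu=0$, part (b) uses $\beta_t=t+1$ and $\lambda_t=(M^2\eta/R^4)^{1/3}B_t$. Thus, under persistent actor error, the normalized regularization should stay at order $\eta^{1/3}$ instead of decaying to zero.

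## 6 Limitations

The lower bounds concern iterations of AA-PDA. They are not bounds on the environment samples needed by arbitrary algorithms. The actors in Theorems 2–4 are worst-case actors permitted by Assumption 2. The actor in Theorem 1 minimizes its loss, but over a finite class and under a fixed training distribution, so we make no claim about how often trained networks behave this way.

One example used for the first part of Theorem 2 has dimension exponential in $k$. Theorem 4 is asymptotic and does not cover early stopping or irregular schedules. The constants involving $n$ deteriorate as $\gamma\downarrow1/2$, and Theorem 3 leaves $\gamma=1/2$ open. We do not treat non-convex critics.

## 7 Conclusion

For convex Lipschitz advantages on bounded Euclidean action sets, the square-root dependence on actor error in the analysis of AA-PDA is necessary, and the additive accumulation term is not. When $\gamma>1/2$, averaging exact critics can hide large oscillations in value from an accurate actor. With unbiased stochastic critics, tuning within regular schedules reduces the resulting floor to order $\eta^{1/3}$, or $\eta^{1/2}$ under strong convexity, and no further.

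## A Proof of Theorems

### A.1 Lemmas

**Lemma 1 (Upper bound).** Set $\mu_{-1}=\lambda_0$ and $\epsilon_{-1}=0$. Under Assumptions 1 and 2,

$$
(1-\gamma)G_k\le\varsigma+\frac{\tau_{k-1}R^2}{2}+\frac1{B_{k-1}}\sum_{t<k}\beta_t\left(\frac{M^2\beta_t}{2\mu_{t-1}}+M\sqrt{\frac{2\epsilon_{t-1}}{\mu_{t-1}}}\right). \tag{2}
$$

In particular, suppose $\varsigma=0$, the actor is $\eta$-accurate, and the schedule is regular with $\alpha=0$ and $0<\mu+\tau<\infty$. Then

$$
\limsup_{k\to\infty}\,(1-\gamma)G_k\le\frac{\tau R^2}2+M\sqrt{\frac{2\eta}{\mu+\tau}} . \tag{3}
$$

*Proof.* Fix a state and omit it from the notation. Let $\tilde\Psi_{-1}(a)=\frac{\lambda_0}2\|a-\pi_0\|^2$ and $m_t=\min_a\tilde\Psi_t(a)$, so that $m_{-1}=0$. Put $x=\|\pi_{t+1}-\pi_t\|$. Monotonicity of $\lambda_t$, strong convexity of $\tilde\Psi_{t-1}$, and the Lipschitz bound give

$$
\begin{aligned}
m_t&\ge\tilde\Psi_{t-1}(\pi_{t+1})+\beta_t\tilde\psi_t(\pi_{t+1})\\
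&\ge m_{t-1}+\frac{\mu_{t-1}}2x^2+\beta_t\tilde\psi_t(\pi_t)-\beta_tMx\\
&\ge m_{t-1}+\beta_t\tilde\psi_t(\pi_t)-\frac{M^2\beta_t^2}{2\mu_{t-1}} .
\end{aligned}
$$

Summing and using $m_{k-1}\le\tilde\Psi_{k-1}(\pi^*)$, we obtain

$$
\sum_{t<k}\beta_t[\tilde\psi_t(\pi_t)-\tilde\psi_t(\pi^*)]\le\frac{\lambda_{k-1}R^2}2+\sum_{t<k}\frac{M^2\beta_t^2}{2\mu_{t-1}} .
$$

Strong convexity also gives $\|\hat\pi_t-\pi_t\|\le\sqrt{2\epsilon_{t-1}/\mu_{t-1}}$. Replacing $\pi_t$ by $\hat\pi_t$ on the left therefore costs at most the last term of (2). Since $\psi^{\hat\pi_t}(\hat\pi_t)=0$,

$$
\mathbb E[\tilde\psi_t(\hat\pi_t)-\tilde\psi_t(\pi^*)]\ge-\mathbb E\,\psi^{\hat\pi_t}(\pi^*)-\varsigma .
$$

Integrating against the visitation distribution of $\pi^*$ from $\rho$ and applying (1) proves (2).

For (3), observe that $\beta_t/\mu_{t-1}\to0$ and $\epsilon_{t-1}/\mu_{t-1}\to\eta/(\mu+\tau)$. Weighted averages preserve limits because $B_t\to\infty$. ∎

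**Lemma 2 (Restarts).** Take an MDP with kernel $P$, discount $\gamma_0>0$ and initial distribution $\rho$. For $\gamma\ge\gamma_0$, replace the discount by $\gamma$ and the kernel by $\frac{\gamma_0}\gamma P+(1-\frac{\gamma_0}\gamma)\rho$. Then all advantage functions are unchanged, and each $f_\rho(\pi)$ is multiplied by $(1-\gamma_0)/(1-\gamma)$.

*Proof.* In terms of the original MDP, let $C=\frac{\gamma-\gamma_0}{1-\gamma}f_\rho(\pi)$. Then

$$
c+\gamma_0P(V^\pi+C)+(\gamma-\gamma_0)(f_\rho(\pi)+C)=Q^\pi+C .
$$

Hence the new value functions are $V^\pi+C$ and $Q^\pi+C$, which gives both claims. ∎

The next lemma is the main construction.

**Lemma 3 (Ladder).** Let $\gamma>1/2$ and $0<r\le R/(6n)$, and fix a schedule. In each case below there is a finite-state MDP with $\mathcal A\subset\mathbb R^{2n}$ that satisfies Assumption 1 with exact critics, together with an actor for which

$$
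g_t\ge\frac{Mr}{16n(1-\gamma)} \tag{4}
$$

at the stated times.

(a) For any given $k$, the actor has error at most $Mrb_t+5\mu_tr^2$ for $t\le k$, and (4) holds for $1\le t\le k$.

(b) Suppose $B_t\to\infty$ and, for all $t\ge T$,

$$
Mr\beta_t\le\eta B_t,\qquad \mu_tr^2\le\eta B_t/16 . \tag{5}
$$

Then the actor is $\eta$-accurate at every iteration, and (4) holds for all sufficiently large $t$.

*Proof.* We work with discount $\gamma_0$ and apply Lemma 2, which does not change the subproblems.

**The MDP.** Put $q=2\gamma_0(1-1/n)\in(1,3/2)$ and $v=Mr/(2n)$. For an integer $L\ge1$ chosen below, let $v_\ell=vq^{\ell-L}$. Then

$$
\gamma_0v_{\ell-1}=\frac{n}{2(n-1)}\,v_\ell . \tag{6}
$$

The states are $(\ell,i,\sigma)$, with level $0\le\ell\le L$, index $1\le i\le n$ and sign $\sigma=\pm1$. The distribution $\rho$ is uniform on level $L$.

An action is $a=r(x-\bar x)$, where $x$ is a probability vector on the $2n$ pairs $(i,\sigma)$ and $\bar x$ is uniform. Thus $\|a\|\le r$. Set $\pi_0\equiv0$ and

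$$
\phi(a)=\frac{\mu r^2}2(\|x\|^2-1).
$$

This function equals $\frac\mu2\|a\|^2$ plus a constant, lies in $[-\mu r^2/2,0]$, and vanishes at the vertices of $\mathcal A$. The dynamics and costs are as follows.

- A state $(0,i,\sigma)$ is absorbing and has cost $(1-\gamma_0)\sigma v_0+\phi(a)$.
- A state $(\ell,i,\sigma)$ with $\ell\ge1$ has cost $\sigma(v_\ell-\gamma_0v_{\ell-1})+\phi(a)$. It moves to $(\ell-1,i',\sigma')$ with $(i',\sigma')\sim x$.

The terms $\phi$ contribute at most $2\mu r^2$ in absolute value to any value function, because $\gamma_0\le3/4$. Induction on $\ell$ for the remaining costs gives, for every policy,

$$
|V^\pi|\le v_\ell+2\mu r^2\quad\text{on level }\ell . \tag{7}
$$

Each $Q^\pi(s,\cdot)$ is $\phi$ plus an affine function, so it is $\mu$-strongly convex. Its Lipschitz constant is at most

$$
\mu r+\sqrt{2n}\,(v+2\mu r^2)/r\le M/2+3n\mu r\le M .
$$

Assumption 1 follows.

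**Actor error.** Let $Z_t=\sum_{u\le t}\beta_uV^{\hat\pi_u}$. At a state of level $\ell\ge1$, up to a term independent of $a$,

$$
\tilde\Psi_t(s,a)=\gamma_0\langle x,Z_t(\ell-1,\cdot,\cdot)\rangle+\frac{\mu_t}2\|a\|^2 .
$$

Hence *every* action there has error at most

$$
2\max_{i,\sigma}|Z_t(\ell-1,i,\sigma)|+\mu_tr^2/2 . \tag{8}
$$

On level $0$ the same bound holds without the first term.

**Attainable values.** Suppose a policy takes the values $v_{\ell-1}$ and $-v_{\ell-1}$ at two states of level $\ell-1$. By (6), moving deterministically from $(\ell,i,\sigma)$ to one of these two states gives the value

$$
\sigma v_\ell\qquad\text{or}\qquad-\frac{\sigma v_\ell}{n-1}. \tag{9}
$$

By continuity, mixtures of the two actions give every value in between. These choices are independent across the states of level $\ell$ and do not affect lower levels.

Say that level $\ell\ge1$ plays *pattern $j$* if it takes the first value in (9) when $i=j$ and the second when $i\ne j$. A pattern contains both values $\pm v_\ell$, so the next level can play a pattern too. Level $0$ has the values $\pm v_0$ whenever it plays a vertex.

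If level $L$ plays a pattern, then $f_\rho=0$. Redirecting all its states to a state of value $-v_{L-1}$ would give $f_\rho=-\gamma_0v_{L-1}\le-v/2$. So the gap is at least $v/2$. After Lemma 2 it is at least $v/(8(1-\gamma))$, which is (4).

**Rotation.** A level *rotates* from time $t_0$ if, at each time, it plays a pattern $j$ of least accumulated weight $N(j)$, counted from $t_0$. By induction, after time $t$ any two of these weights differ by at most $\max_{t_0\le u\le t}\beta_u$. Therefore

$$
\Big|\sum_{u=t_0}^t\beta_uV^{\hat\pi_u}(\ell,i,\sigma)\Big|=\frac{v_\ell}{n-1}\Big|\sum_{j\ne i}(N(i)-N(j))\Big|\le v\max_{t_0\le u\le t}\beta_u . \tag{10}
$$

**Part (a).** Choose $L$ so large that $v_0B_k\le v\beta_0$. From time $1$, let level $0$ play a vertex and let all other levels rotate. By (7), (10) and the choice of $L$, we have $|Z_t|\le2vb_t+2\mu_tr^2$ on every level for $t\le k$. By (8), the error is at most $4vb_t+5\mu_tr^2\le Mrb_t+5\mu_tr^2$.

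**Part (b).** Let $L$ be the least positive integer with $v_0\le\eta/8$. Call level $\ell$ *active from* $T_\ell>T$ if, for every $t\ge T_\ell$,

- $|Z_{t-1}|\le\eta B_{t-1}/4$ on level $\ell$, and
- $V^{\hat\pi_t}$ takes both values $\pm v_\ell$ on level $\ell$.

We define the actor one level at a time.

On level $0$, use the exact minimizer before $T_0=T+1$ and a vertex from then on. This is $\eta$-accurate by (5) and (8). Condition (5) gives $\mu r^2\le\eta/16$, so (7) shows that level $0$ is active from $T_0$.

Suppose level $\ell-1$ is active from $T_{\ell-1}$. Before that time, use the exact minimizer on level $\ell$. From that time on, (5) and (8) show that every action on level $\ell$ is $\eta$-accurate. By (9), each state of this level can then be given any value in $[-w,w]$, where $w=v_\ell/(n-1)$.

We first cancel the accumulated history. For $t\ge T_{\ell-1}$, choose $V^{\hat\pi_t}(s)$ to be the projection of $-Z_{t-1}(s)/\beta_t$ onto $[-w,w]$. Then

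$$
|Z_t(s)|=\max\{|Z_{t-1}(s)|-\beta_tw,\,0\}.
$$

Write $B'=B_{T_{\ell-1}-1}$. By (7), $Z_t$ vanishes on the whole level at the first time $t$ for which

$$
w(B_t-B')\ge(v_\ell+2\mu r^2)B' . \tag{11}
$$

This time exists because $B_t\to\infty$. Set $T_\ell=t+1$, and let the level rotate from $T_\ell$. By (5) and (10), from then on $|Z_t|\le\eta B_t/(2n)$ on this level. So level $\ell$ is active from $T_\ell$. This completes the induction, and (4) holds for all $t\ge T_L$. ∎

*Size and activation time.* Suppose $v>\eta/8$ in part (b). Then $L\le1+\log_q(8v/\eta)$ and $v_0>\eta/12$. Thus $2\mu r^2\le2v_\ell$, and (11) holds once $B_t\ge3nB'$. For $\beta_t=t+1$ we have $B_t\le3B_{t-1}$, so $B_{T_L-1}\le(9n)^LB_T$. For fixed $\gamma$, the time $T_L$ is therefore polynomial in $T$ and $v/\eta$.

### A.2 Proof of Theorem 1

*Proof.* We first take $\gamma=3/4$. The states are $(i,\sigma)\in\{1,2,3\}\times\{\pm1\}$. The cost is $\sigma$, and $\rho(i,+1)=1/9$, $\rho(i,-1)=2/9$.

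The action set is the simplex with vertices $e_0,e_1,e_2,e_3\in\mathbb R^4$, and transitions are linear in the action. Let $\chi_{ij}=1$ if $i=j$ and $\chi_{ij}=-1$ otherwise.

- For $j\ge1$, action $e_j$ sends $(i,\sigma)$ to $(j,\chi_{ij}\sigma)$.
- Action $e_0$ sends every state to a uniformly random state of sign $-1$.

Let $\Pi$ consist of the four constant policies $e_j$, and let $\pi_0\equiv e_1$. Since $|V^\pi|\le4$, each advantage is affine and $6$-Lipschitz. The simplex has diameter $\sqrt2$.

The policy $e_0$ pays the least possible cost after the first step. It is therefore optimal, with value $\sigma-3$ and $f_\rho(e_0)=-10/3$. For $j\ge1$, the value of $e_j$ at $(i,\sigma)$ is $4\sigma$ when $i=j$ and $-2\sigma$ otherwise. Thus

$$
V^{e_j}(i,\sigma)=6\sigma\big(\mathbf 1\{i=j\}-\tfrac13\big),\qquad f_\rho(e_j)=0 .
$$

Suppose $\hat\pi_0,\dots,\hat\pi_t\in\{e_1,e_2,e_3\}$. Put

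$$
y_t(j)=\sum_{u\le t}\beta_u\mathbf 1\{\hat\pi_u=e_j\}-B_t/3 .
$$

These three numbers sum to zero, and $\sum_{u\le t}\beta_uV^{\hat\pi_u}(i,\sigma)=6\sigma y_t(i)$. Up to a term independent of $a$,

$$
\tilde\Psi_t((i,\sigma),a)=\frac92\,\sigma\sum_{j=1}^3a_j\chi_{ij}\,y_t(j)+\frac{\lambda_t}2\|a-e_1\|^2 . \tag{12}
$$

We have $\mathbb E_\rho[\sigma\chi_{ij}]=1/9$ for each $j$. Up to a common constant, the actor loss is therefore

$$
\lambda_t\ \text{ at }e_0,\qquad\quad \tfrac12y_t(j)+\lambda_t\mathbf 1\{j\ne1\}\ \text{ at }e_j,\quad j=1,2,3 .
$$

The last three losses average to $2\lambda_t/3<\lambda_t$. Every minimizer is thus some $e_j$ with $j\ge1$ and $y_t(j)\le4\lambda_t/3$. By induction, $e_0$ is never selected, and $g_t=10/3$ for all $t$.

At the next step, the selected coordinate of $y$ increases by $2\beta_{t+1}/3$ and the other two decrease. Starting from $\max_jy_0(j)=2\beta_0/3$, induction gives

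$$
\max_jy_t(j)\le\tfrac43\lambda_t+\tfrac23b_t .
$$

Since the coordinates sum to zero, $\max_j|y_t(j)|$ is at most twice this bound. The oscillation of (12) over $\mathcal A$ is then at most

$$
9\max_j|y_t(j)|+\lambda_t\le25\lambda_t+12b_t .
$$

Lemma 2 extends the example to every $\gamma\ge3/4$, with gap $\frac{10}3\cdot\frac{1/4}{1-\gamma}=\frac5{6(1-\gamma)}$.

For the converse, under (C) with $\epsilon_t=o(t^{3/2})$, the quantities $\tau_t$, $\beta_t/\mu_{t-1}$ and $\epsilon_t/\mu_t$ all tend to zero. The claim follows from (2). ∎

### A.3 Proof of Theorem 2

*Proof.* **Upper bound.** The modulus $\mu_{t-1}$ is within an absolute factor of $\lambda(t+1)^{3/2}$ under (C), and of $\mu(t+1)^2$ under (S). Substituting this and $\epsilon_{t-1}\le\epsilon k^p$ into (2) gives

$$
(1-\gamma)G_k=O\Big(\varsigma+\frac{\lambda_{k-1}R^2}{k^2}+\frac{M^2k}\Lambda+M\sqrt{\frac{\epsilon k^p}\Lambda}\Big).
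$$

Under (S), the second term is at most the third, because $\mu R\le M$. Together with the trivial bound, this proves the upper bound.

**Lower bound.** We use three one-state MDPs with $\pi_0=0$. In such an MDP, $\psi^\pi(a)=c(a)-c(\pi)$ and $(1-\gamma)g_t=\mathbb E\,c(\hat\pi_t)-\min c$. Both schedules satisfy

$$
\mu_t\le2\Lambda,\qquad\beta_t/\mu_t\ge k/(2\Lambda)\qquad(0\le t<k). \tag{13}
$$

*Critic bias.* Let $R'=\min\{R,\varsigma/M\}$, $\mathcal A=[0,R']$, $c(a)=\frac\mu2a^2-Ma$, and $\tilde\psi_t(a)=\frac\mu2a^2$. An exact actor stays at $0$. The bias is $\delta_t(a)=Ma$, so Assumption 1 holds. The minimum of $c$ is at $R'$, and

$$
(1-\gamma)g_t\ge MR'/2=\tfrac12\min\{MR,\varsigma\}.
$$

*Regularization under (C).* Let $\mathcal A=[0,R]$ and $c(a)=-ma$, where $m=\min\{M,\lambda R/(2\sqrt k)\}$. Use exact critics and an exact actor. For $t<k$ we have $\pi_{t+1}\le mB_t/\lambda_t\le m\sqrt k/\lambda\le R/2$. Hence

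$$
(1-\gamma)G_k\ge mR/2\ge\tfrac14\min\{MR,\lambda R^2/\sqrt k\}.
$$

*Noise and actor error.* This example adapts Shalev-Shwartz et al. (2009). Let $\mathcal A$ be the ball of radius $R/2$ about $0$ in $\mathbb R^d$. For a uniformly random subset $J$ of coordinates, let $a_J$ be the restriction of $a$ to $J$, and set

$$
c(a)=\frac\mu2\|a\|^2+\frac M4\,\mathbb E\|a_J\| .
$$

Then $c(0)=0$. For $a\ne0$, the inequality $\|a_J\|\ge\|a_J\|^2/\|a\|$ gives $c(a)\ge M\|a\|/8$.

Draw independent copies $J_t$ of $J$ and independent uniform signs $\xi_t$. Let $i_t$ be the least coordinate outside $J_0\cup\dots\cup J_t\cup\{i_0,\dots,i_{t-1}\}$, and put

$$
\tilde\psi_t(a)=\frac\mu2\|a\|^2+\frac M4\|a_{J_t}\|+\frac M4\xi_ta_{i_t}-c(\hat\pi_t).
$$

The third term is omitted if no such coordinate exists. These critics are unbiased, $M$-Lipschitz and $\mu$-strongly convex. The number of coordinates missed by $J_0,\dots,J_{k-1}$ is binomial with parameters $d$ and $2^{-k}$. For $d=4k2^k$, Chebyshev's inequality shows that it is at least $k$ with probability at least $1/2$. On this event, $i_t$ exists for every $t<k$.

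Suppose $i_t$ exists and $\|\pi_{t+1}\|<R/4$. The coordinate $i_t$ enters $\tilde\Psi_t$ only through $\frac{\mu_t}2a_{i_t}^2+\frac M4\beta_t\xi_ta_{i_t}$. Since $\pi_{t+1}$ is interior, this coordinate of $\pi_{t+1}$ has absolute value $M\beta_t/(4\mu_t)$. Let the actor move it farther from zero by $\min\{R/4,\sqrt{2\epsilon_t/\mu_t}\}$. The resulting action is feasible and has error at most $\epsilon_t$. In all other cases, let the actor be exact.

Whenever $i_t$ exists, we obtain

$$
\|\hat\pi_{t+1}\|\ge\min\Big\{\frac R4,\ \frac{M\beta_t}{4\mu_t}+\sqrt{\frac{2\epsilon_t}{\mu_t}}\Big\}.
$$

For $k/2\le t<k$ we have $\epsilon_{t-1}\ge\epsilon k^p/4$. So (13) gives

$$
(1-\gamma)g_t\ge\frac M{16}\min\Big\{\frac R4,\ \frac{Mk}{8\Lambda}+\frac12\sqrt{\frac{\epsilon k^p}\Lambda}\Big\}.
$$

These indices carry at least one third of the weight in $G_k$. The largest of the applicable lower bounds above is therefore at least an absolute constant times $\min\{MR,U_k\}$.

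**Exact critics.** Apply Lemma 3(a) with $r=\min\{R,\sqrt{\epsilon/\Lambda}\}/(6n)$. The hypothesis gives $Mk\le\sqrt{\epsilon\Lambda}$. By (13), the actor's error for $t<k$ is at most

$$
Mrk+10\Lambda r^2\le\frac{\epsilon}{6n}+\frac{10\epsilon}{36n^2}\le\epsilon .
$$

Let the actor be exact afterwards. The indices $1\le t<k$ carry at least two thirds of the weight, so (4) gives the claim. ∎

### A.4 Proof of Theorem 3

*Proof.* Since $\lambda_t\ge\lambda_0$ and $\tau_t\to0$, we have $B_t\to\infty$.

(a) Let $E_t=\|V^{\hat\pi_t}-V^{\pi^*}\|_\infty$. Let $\bar E_t$ and $\bar Q_t$ be the $\beta$-weighted averages of $E_u$ and $Q^{\hat\pi_u}$ over $u\le t$. Then

$$
Q^{\pi^*}\le\bar Q_t\le Q^{\pi^*}+\gamma\bar E_t .
$$

Up to a term independent of $a$, the function $\tilde\Psi_t/B_t$ equals $\bar Q_t+\frac{\tau_t}2\|a-\pi_0(s)\|^2$. Comparing the actor's action with $\pi^*(s)$ gives

$$
Q^{\pi^*}(s,\hat\pi_{t+1}(s))\le V^{\pi^*}(s)+\gamma\bar E_t+\eta+\tau_tR^2/2 .
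$$

By (1), $(1-\gamma)E_{t+1}\le\gamma\bar E_t+\eta+\tau_tR^2/2$. The number $E=\limsup E_t$ is finite, and $\limsup\bar E_t\le E$. Hence $(1-2\gamma)E\le\eta$.

(b) Take $r=\min\{R,\sqrt{\eta/\mu}\}/(6n)$. Then $\mu r^2\le\eta/(36n^2)$, so (5) holds for all large $t$. Lemma 3(b) gives the lower bound. Under (C) or (S), the time $T$ in (5) is polynomial in $1/\eta$, which also justifies the activation time stated in Section 5.2.

The upper bound follows from the trivial bound and, when $\mu>0$, from (3) with $\tau=0$. ∎

### A.5 Proof of Theorem 4

*Proof.* (a) The conditions $\eta\le MR$ and $\mu R\le M$ imply $\eta\le\Delta\le MR$. Define

$$
h=\frac{M^2\eta}{\Delta^2},\qquad R'=\min\Big\{R,\frac M{2h}\Big\}.
$$

The definition of $\Delta$ gives $h\ge\mu$ and $hR^2\ge\Delta$. Also $M^2/h=\Delta^2/\eta\ge\Delta$. Consequently $hR'^2\ge\Delta/4$. We distinguish three cases according to the limits $\alpha$ and $\tau$.

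*Case 1: $\tau>h$.* Take one state, $\mathcal A=[0,R']$, $\pi_0=0$, and $c(a)=\frac h2(a-R')^2$, with exact critics and an exact actor. For all large $t$,

$$
\pi_{t+1}=\frac{hR'}{h+\tau_t}\le\frac{R'}2,\qquad\text{so}\qquad(1-\gamma)g_{t+1}\ge\frac{hR'^2}8\ge\frac\Delta{32}.
$$

*Case 2: $\tau\le h$ and $\alpha\le\eta/\Delta$.* Put $r=\Delta/(6nM)\le R/(6n)$. Eventually $\beta_t/B_t\le2\eta/\Delta$ and $\mu_t/B_t\le3h$. Then

$$
\frac{Mr\beta_t}{B_t}\le\frac{\eta}{3n},\qquad\frac{\mu_tr^2}{B_t}\le\frac\eta{12n^2}.
$$

Thus (5) holds, and Lemma 3(b) gives $(1-\gamma)g_t\ge\Delta/(96n^2)$ for all large $t$.

*Case 3: $\tau\le h$ and $\alpha>\eta/\Delta$.* Take one state, $\mathcal A=[-R',R']$, $\pi_0=0$, and $c(a)=\frac h2a^2$. Use an exact actor and the critics

$$
\tilde\psi_t(a)=\psi^{\hat\pi_t}(a)+\frac M2\xi_ta ,
$$

with independent uniform signs $\xi_t$. They are unbiased and satisfy Assumption 1, since $hR'\le M/2$ and $h\ge\mu$.

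Let $X_t=\sum_{u\le t}\beta_u\xi_u/B_t$. Then $\pi_{t+1}$ is the projection of $-MX_t/(2(h+\tau_t))$ onto $\mathcal A$. The variance $\nu_t$ of $X_t$ obeys

$$
\nu_t=(1-\beta_t/B_t)^2\nu_{t-1}+(\beta_t/B_t)^2 ,
$$

so $\nu_t\to\alpha/(2-\alpha)$. For all large $t$, we therefore have $\nu_t\ge\alpha/4$ and $h+\tau_t\le3h$.

Since $\mathbb EX_t^4\le3\nu_t^2$, the Paley–Zygmund inequality gives $X_t^2\ge\nu_t/2\ge\alpha/8$ with probability at least $1/12$. On this event,

$$
c(\pi_{t+1})\ge\frac12\min\Big\{hR'^2,\ \frac{M^2\alpha}{288h}\Big\}\ge\frac\Delta{576},
$$

where we used $M^2\alpha/h\ge\Delta$. Hence $(1-\gamma)g_{t+1}\ge\Delta/6912$.

Because $n\ge4$, each of the three bounds is at least $\Delta/(432n^2)$.

(b) If $\Delta=(M^2R^2\eta)^{1/3}$, take $\beta_t=t+1$ and $\lambda_t=\tau B_t$ with $\tau=\Delta/R^2$. The right side of (3) is then at most $(\frac12+\sqrt2)\Delta\le2\Delta$. Otherwise $\mu>0$ and $\Delta=M\sqrt{\eta/\mu}$. In that case, schedule (S) makes the right side of (3) equal to $\sqrt2\,\Delta$. ∎
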